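# Detection of Signals in Heterogeneous Non-Gaussian Noise: Roy's Largest Root and Tyler's Scatter Matrix at Minimal Sample Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic law of Roy's largest root for a broad class of non-Gaussian noise, when the number $n$ of i.i.d. noise-only snapshots exceeds the dimension $m\to\infty$ by a fixed amount $n-m\ge0$. We assume that the direction of a snapshot has nondegenerate marginals with bounded moments of some order $q>4$, and that it does not cluster near subspaces of proportional codimension. For the length of a snapshot we assume only a negative moment. No independence between sensors, concentration of quadratic forms, or finite variance is required. The limit laws are those of Gaussian noise, but the covariance matrix is replaced by Tyler's scatter matrix, scaled by the harmonic mean of the whitened noise power. For complex data with $n=m$ we obtain the limiting cumulative distribution function (c.d.f.) and receiver operating characteristic (ROC) in closed form, uniformly in the signal and in the number of snapshots under test. Edelman's law for the least singular value follows for the same class of noise. The condition $q>4$ cannot be relaxed to $q=4$.

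## I. Introduction

A receiver that does not know its noise covariance can estimate it from $n$ noise-only snapshots, whiten the $p$ snapshots under test, and compare the leading eigenvalue $\lambda_{\max}$ with a threshold. This is Roy's largest root test [1], [2]. For complex Gaussian noise in dimension $m$ and a non-random rank-one signal, Dharmawansa, Atapattu, Evans, and Debbah [1] expressed the c.d.f. of $\lambda_{\max}$ as a determinant of size $n-m+1$. Their formula is most useful when training data are scarce. For $n=m$ and signal-to-noise ratio (SNR) $\omega$ it reads
$$\Pr\{\lambda_{\max}\le t\}=e^{-\omega/(1+t)}\Big(\frac{t}{1+t}\Big)^{mp}.\tag{1}$$

Radar clutter is often heavy-tailed, and its spatial structure may change between snapshots. A common model for it is a Gaussian vector with random power [3], [5], whose shape is described by Tyler's scatter matrix [4]. We ask what becomes of (1) when no such model is imposed.

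For fixed $n-m$, the test is driven by the smallest singular values of the training matrix, that is, by the *hard edge*. Edelman [6] found their Gaussian law. Tao and Vu [7] proved its universality for independent entries, and Nguyen and Vu [8] proved Gaussianity of the normal vector to a random hyperplane in that setting. Recent results allow a deterministic coloring of independent entries [9], [10]. For dependent coordinates, tail bounds on projections yield first-order estimates of the extreme eigenvalues [11], [12]. Concentration of quadratic forms yields local laws [13], [14] and the Tracy–Widom law at the soft edge [15].

These distributional results rest on independence or concentration. Both fail for interference that is present in only some of the snapshots.

We prove hard-edge universality without either assumption, under conditions (A1)–(A3) of Section II. The conditions on the direction of the noise are preserved under mixing, which concentration is not. Let $T$ be Tyler's scatter matrix of a snapshot $z$, and put $\tau=z^HT^{-1}z/m$ and $\kappa=\mathbb E\,\tau^{-1}$. For complex data with $n=m\to\infty$ and mean matrix $M$, the counterpart of (1) is
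$$\Pr\{\lambda_{\max}\le t\}=e^{-\kappa\omega/t}\big(\mathbb E\,e^{-\kappa m\tau/t}\big)^p+o(1),\qquad \omega=\operatorname{tr}(M^HT^{-1}M).\tag{2}$$
Thus Tyler's matrix governs the test, although the detector uses the ordinary sample covariance. More generally, we identify the limit law of the leading eigenvalues for real or complex data and every fixed $n-m$.

The proof projects out one snapshot at a time, in the spirit of the rank-one updates of [11]. We first show that this process creates the concentration that was not assumed. The mechanism is a spectral gap, of the kind used to analyze operator scaling and Tyler's estimator in [16], [17]. We then show that the projected noise becomes Gaussian, by following a relative entropy along a path on which the SNR is inversely proportional to the dimension. This step adapts the idea of Reeves and Pfister [18] of comparing information increments with estimation errors. Finally, we pass to eigenvalues by the row-sampling method of [7].

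Section II states the model and the assumptions. Section III gives the limit laws, Section IV derives the ROC, and Section V concludes. The main proofs are in the appendices.

*Notation:* The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\beta\in\{1,2\}$ is its real dimension. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. The orthogonal projection onto $E$ is $P_E$. Standard Gaussian variables over $\mathbb F$ have unit variance and are circular if $\beta=2$. Constants $C,c>0$ do not depend on the dimensions and may change from line to line.

## II. Detection Problem Formulation

Let $z_1,\dots,z_n,z_1',\dots,z_p'$ be independent copies of a nonzero random vector $z\in\mathbb F^m$, whose law depends on $m$. We observe $z_1,\dots,z_n$ and
$$X=M+(z_1'\ \cdots\ z_p'),$$
and we test $M=0$ against a non-random $M\neq0$. In [1], $M$ has rank one. Here its rank is arbitrary. Put
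$$S=\sum_{i=1}^nz_iz_i^H,\qquad \lambda_{\max}=\lambda_{\max}(S^{-1}XX^H),\qquad \alpha=n-m\ge0 .$$
Throughout, $\alpha$ is fixed and $m\to\infty$.

The test is invariant under invertible linear maps of the data. We assume that, after some deterministic map of this kind, $z$ and its direction $w=\sqrt m\,z/|z|$ satisfy the following, with $K\ge1$, $q>4$, and $\nu>q/(q-4)$ independent of $m$.

**(A1)** For every unit vector $v$, $\ \mathbb E|v^Hw|^2\ge1/K$ and $\mathbb E|v^Hw|^q\le K$.

**(A2)** For every $\rho>0$,
$$\lim_{t\downarrow0}\ \limsup_{m\to\infty}\ \sup_E\ \Pr\Big\{\min_{c\in\mathbb F,\,|c|=1}|P_E(cw)|^2\le tm\Big\}=0,$$
where $E$ ranges over the real-linear subspaces of $\mathbb F^m$ of real dimension at least $\rho m$.

**(A3)** $\mathbb E|z|^{-2\nu}\le K(\mathbb E|z|^{-2})^\nu<\infty$.

**Remark 1.** The following classes satisfy (A1) and (A2).

1. *Bounded marginals.* Suppose that $w$ satisfies the moment bound in (A1) and that its projections onto real planes have uniformly bounded densities. The lower bound in (A1) is then immediate. For (A2), replace $c$ by a point of a $\sqrt t$-net and split $E$ into orthogonal planes. If $|P_E(cw)|^2\le4tm$, half of these planes carry energy $O(t/\rho)$. By Markov's inequality this has probability $O(t/\rho)$. A union bound over the net gives $O(\sqrt t/\rho)$.

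2. *Heterogeneous clutter.* Conditions (A1) and (A2) ignore scalar factors, survive linear maps of bounded condition number, and pass to mixtures of laws that satisfy them uniformly. They therefore hold, for every $q$, when $z=\Sigma^{1/2}g$ with $g$ standard Gaussian and $\Sigma$ an independent random matrix of bounded condition number. The law of $\Sigma$ is otherwise arbitrary.

3. *Discrete and product noise.* Real vectors of $6$-wise independent random signs qualify with $q=6$, by Chebyshev's inequality. So does the Kronecker product of two independent real Gaussian vectors, by the Carbery–Wright inequality [19].

## III. C.D.F. of the Maximum Eigenvalue

### A. Preliminaries

**Definition 1** ([4]). A Tyler scatter matrix of $z$ is a positive definite solution of
$$T=m\,\mathbb E\,\frac{zz^H}{z^HT^{-1}z}.$$
Given $T$, we put
$$\tau=\frac{z^HT^{-1}z}{m},\qquad \kappa=\mathbb E\,\tau^{-1},\qquad y=\frac{T^{-1/2}z}{\sqrt\tau}.$$

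Thus $|y|^2=m$ and $\mathbb E\,yy^H=I$. The product $\kappa T^{-1}$ does not depend on the scale of $T$.

**Proposition 1.** Assume (A1) and (A2). For large $m$, the matrix $T$ exists, is unique up to scale, and has bounded condition number in the coordinates of (A1). Moreover, $\mathbb E|v^Hy|^q\le C$ for unit $v$. There is $\delta>0$ such that, for every $A\in\mathbb F^{m\times m}$,
$$\operatorname{Var}(y^HAy)\le(1-\delta)\,m\|A\|_F^2,\qquad\text{and, if }\beta=2,\quad \mathbb E|y^TAy|^2\le(1-\delta)\,m\|A\|_F^2 .\tag{3}$$

*Proof:* See Appendix A. ∎

With $\delta=0$, (3) is just the Cauchy–Schwarz inequality. The concentration hypothesis of [13]–[15] is stronger by a factor of nearly $m$. The next theorem shows that the small gain $\delta$ already forces Gaussian behavior.

**Theorem 1.** Assume (A1) and (A2), and fix $k,J\ge1$. Then $m-k$ independent copies of $y$ are linearly independent with probability tending to one. Let the columns of $\Theta\in\mathbb F^{m\times k}$ be a uniformly chosen orthonormal basis of their orthogonal complement. For any deterministic $V\in\mathbb F^{m\times J}$ with $V^HV\to I_J$, the matrix $\sqrt m\,\Theta^HV$ converges in distribution to a $k\times J$ matrix of independent standard Gaussians.

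*Proof:* See Appendices B and C. ∎

### B. C.D.F. of the Leading Eigenvalue

We first regard the data under test as deterministic. Write $\mathcal E(X)=\operatorname{tr}(X^HT^{-1}X)$. The *profile* of $X$ is the decreasing sequence of eigenvalues of $X^HT^{-1}X/\mathcal E(X)$, padded with zeros.

**Theorem 2.** Assume (A1)–(A3), and fix $\alpha\ge0$ and $J\ge1$. Let $X=X_m\ne0$ be deterministic, with $m$ rows and any number of columns. Suppose that its profile converges entrywise to $(e_j)_{j\ge1}$. Then $S$ is invertible with probability tending to one, and the trace and the $J$ largest eigenvalues of
$$F=\frac{X^HS^{-1}X}{\kappa\,\mathcal E(X)}$$
converge jointly in distribution. The limit depends only on $\beta$, $\alpha$, and $(e_j)$. In particular, it is the same as for Gaussian noise.

*Proof:* See Appendix D. ∎

Every sequence of profiles has an entrywise convergent subsequence. The comparison with Gaussian noise is therefore uniform in $X$.

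**Corollary 1.** Assume (A1)–(A3) and $n=m$. In the complex case,
$$\sup_{X\neq0}\ \sup_{t>0}\ \Big|\Pr\{\lambda_{\max}(S^{-1}XX^H)\le t\}-e^{-\kappa\mathcal E(X)/t}\Big|\to0 .\tag{4}$$
In the real case, $\Pr\{m\kappa\,\lambda_{\min}(T^{-1}S)>x\}\to e^{-x/2-\sqrt x}$ for every $x>0$.

*Proof:* For white complex Gaussian noise, $S$ has density proportional to $e^{-\operatorname{tr}S}$ on the positive definite cone. A translation gives $\Pr\{S\succeq XX^H/t\}=e^{-\|X\|_F^2/t}$. In that model $T=I$ and $\kappa\to1$. Since the limiting c.d.f. is continuous, Theorem 2 gives (4). In the real case, take $X=T^{1/2}$ and use Edelman's Gaussian limit [6], as stated in [7, Theorem 1.1]. ∎

**Remark 2 (the exponent $4$ is sharp).** Let $m$ be an odd prime, let $a,b$ be independent and uniform on $\mathbb Z_m$, and consider the random chirp
$$z=\big(e^{2\pi i(aj^2+bj)/m}\big)_{j\in\mathbb Z_m}.$$
The moment $\mathbb E\,z_jz_l\bar z_r\bar z_s$ equals one if $\{j,l\}=\{r,s\}$ as multisets, and zero otherwise. Hence (A1) holds with $q=4$. Also $\operatorname{Var}(z^HAz)$ and $\mathbb E|z^TAz|^2$ are at most $2\|A\|_F^2$, which gives (A2). The length of $z$ is constant. However, there are only $m^2$ chirps. For $n=m$, two snapshots coincide with probability tending to $1-e^{-1/2}$, and then $S$ is singular.

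Condition (A2) cannot be dropped either. Let $z$ be standard Gaussian on one of two complementary coordinate subspaces of dimension $m/2$, chosen by a fair coin. For $n=m$, $S$ is singular unless the two outcomes occur equally often.

## IV. ROC of the Leading Eigenvalue Based Test

We return to the random matrix $X$ of Section II and put $\omega=\mathcal E(M)$. Let $P_F$ and $P_D$ be the false alarm and detection probabilities.

### A. The Configuration $n=m$

**Corollary 2.** Assume (A1)–(A3), $\mathbb F=\mathbb C$, and $n=m$. Then (2) holds uniformly in $t>0$, $p\ge1$, and $M$. In particular, at threshold $t$,
$$1-P_D=(1-P_F)\,e^{-\kappa\omega/t}+o(1).$$

*Proof:* Write $T^{-1/2}z_j'=\sqrt{\tau_j}\,y_j$, and let $\mu_j$ be the columns of $T^{-1/2}M$. Then
$$\Big|\mathcal E(X)-\omega-m\sum_j\tau_j\Big|\le2\Big(\sum_j\tau_j\Big)^{1/2}\Big(\sum_j|\mu_j^Hy_j|^2\Big)^{1/2}.$$
The last sum has mean $\omega$. Hence $\mathcal E(X)=(1+O_P(m^{-1/2}))(\omega+m\sum_j\tau_j)$, uniformly in $p$ and $M$. Apply (4) conditionally on $X$ and average. ∎

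No positive moment of $\tau$ is needed. For example, let $z=\sqrt\varsigma\,g$, where $g$ is standard Gaussian and independent of $\varsigma$, and $\Pr\{\varsigma>x\}=x^{-\zeta}$ for $x\ge1$, with $0<\zeta<1$. By (2), the threshold for a fixed $P_F\in(0,1)$ is of order $mp^{1/\zeta}$. So is the SNR needed for detection. In Gaussian noise, (1) gives the order $mp$.

### B. A Fixed Number of Additional Snapshots

**Corollary 3.** Assume (A1)–(A3) and fix $\alpha\ge0$. Suppose also that $p\to\infty$, that $\bar\tau=\mathbb E\tau<\infty$, and that $\tau/\bar\tau$ is uniformly integrable. Let $\lambda^G_{\max}$ be Roy's root for white Gaussian noise with mean matrix $(\bar\tau T)^{-1/2}M$. Then, uniformly in $M$, the Lévy distance between the laws of
$$\frac{\lambda_{\max}}{\kappa\,(mp\bar\tau+\omega)}\qquad\text{and}\qquad\frac{\lambda_{\max}^G}{mp+\omega/\bar\tau}$$
tends to zero.

*Proof:* Use coordinates in which $T=I$, and put $Z'=X-M$. Uniform integrability gives $\sum_j\tau_j=(1+o_P(1))p\bar\tau$ and $\max_j\tau_j=o_P(p\bar\tau)$. It also gives $\mathbb E\,\tau_1\tau_2|y_1^Hy_2|^2=o(m^2\bar\tau^2)$, because $|y_1^Hy_2|/m$ is at most one and tends to zero in probability. Therefore
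$$\|Z'\|^2\le\|Z'^HZ'\|_F=o_P(mp\bar\tau).$$
It follows that $\|X^HX-M^HM\|_F=o_P(mp\bar\tau+\omega)$. As in Corollary 2, $\mathcal E(X)=(1+o_P(1))(mp\bar\tau+\omega)$. Both models thus have the asymptotic profile given by the eigenvalues of $M^HM/(mp\bar\tau+\omega)$. Theorem 2 applies along subsequences. ∎

For complex data, a rank-one $M$, and $p\ge m$, the law of $\lambda_{\max}^G$ is the determinant formula of [1, Theorem 3] with SNR $\omega/\bar\tau$. For complex data with $n=m$ and fixed $P_F\in(0,1)$, the hypotheses of Corollary 3 give
$$P_D=1-(1-P_F)^{1+\omega/(mp\bar\tau)}+o(1).$$
The ROC keeps its Gaussian shape, but the calibration changes. A threshold set from (1) for level $P_0$ has false alarm probability $1-(1-P_0)^{\kappa\bar\tau}+o(1)$, and $\kappa\bar\tau\ge1$.

As an example, let $z$ be Gaussian with covariance $I_m$ or $\operatorname{diag}(b^2I_{m/2},I_{m/2})$, each with probability $1/2$. This models intermittent interference. The covariance of $z$ is $\operatorname{diag}(\frac{1+b^2}2I,I)$, whereas $T=\operatorname{diag}(bI,I)$. Indeed, after whitening by this $T$, exchanging the two blocks exchanges the two directional laws. We find $\kappa\to1$ and $\bar\tau\to(1+b)^2/(4b)$. For $b=10$, a small nominal false alarm rate is roughly tripled.

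## V. Conclusion

Under (A1)–(A3) and for fixed $n-m$, the inverse sample covariance obeys the Gaussian limit laws once the covariance is replaced by $T/\kappa$. This determines the asymptotic behavior of Roy's test for heterogeneous, heavy-tailed, and discrete noise. Our errors are additive and come without a rate, so the results do not give relative accuracy for vanishing false alarm probabilities. We have not treated growing $n-m$, and we do not claim that (A3) is optimal.

## Appendix A: Proof of Proposition 1

*Existence.* The matrix $T$ exists and is unique up to scale if $\Pr\{z\in V\}<\dim V/m$ for every proper nonzero $\mathbb F$-subspace $V$; see [20] for both fields. Let $j=\dim V$.

- If $j<m/K$, then $\Pr\{w\in V\}\le\mathbb E|P_Vw|^4/m^2\le Kj^2/m^2<j/m$.
- If $j>(1-K^{-3})m$, take a unit $v\perp V$. By Cauchy–Schwarz, $\Pr\{v^Hw\ne0\}\ge K^{-3}$, which suffices.
- In the remaining range, $\Pr\{w\in V\}\to0$ uniformly, by (A2).

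*Condition number.* If $v$ is a unit eigenvector of $T$, its eigenvalue equals $m\,\mathbb E[|v^Hw|^2/(w^HT^{-1}w)]$. By (A1), $\mathbb E|v^Hw|\ge c$. Cauchy–Schwarz then shows that the least eigenvalue satisfies $t_{\min}\ge c_1m/\operatorname{tr}T^{-1}$ for a constant $c_1\in(0,1]$.

Put $\rho=c_1/2$, and let $t_*$ be the $\lceil\rho m\rceil$th smallest eigenvalue. Since $\operatorname{tr}T^{-1}\le\rho m/t_{\min}+m/t_*$, we get $t_{\min}\ge\rho t_*$.

Let $E$ be spanned by the eigenvectors of the $\lceil\rho m\rceil$ smallest eigenvalues. Then $w^HT^{-1}w$ is at least $|P_Ew|^2/t_*$, and also at least $m/t_{\max}$. Hence
$$t_{\max}\le Kt_*/t+t_{\max}K^{1/2}\Pr\{|P_Ew|^2\le tm\}^{1/2}.$$
For a small fixed $t$, (A2) bounds the last term by $t_{\max}/2$. So $t_{\max}\le Ct_{\min}$. Consequently $y$ inherits from $w$ the moment bound and (A2). By Minkowski's inequality, every matrix $B$ satisfies
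$$\big\||By|^2\big\|_{L^{q/2}}\le C\|B\|_F^2 .\tag{5}$$

*The gap.* It suffices to treat two cases. In the first, $A$ is Hermitian and traceless, and we set $\mathbf A=A$ and $x=y$. In the second, $\beta=2$ and $A=A^T$. We then set $\mathbf Ax=\overline{Ax}$ and $x=cy$, with the phase $c$ chosen so that $x^TAx\ge0$.

In both cases $\mathbf A$ is a symmetric operator on $\mathbb R^{\beta m}$. If $f$ denotes the quadratic form in (3), then
$$m|Ay|^2-|f|^2=m\min_{\lambda\in\mathbb R}|(\mathbf A-\lambda)x|^2 .$$

Let $a$ be a median eigenvalue of $\mathbf A$. In the second case the spectrum is symmetric, and we take $a=0$. Let $E_+$ and $E_-$ be the spectral subspaces for $[a,\infty)$ and $(-\infty,a]$. Each has real dimension at least $\beta m/2$. On the event $G=\{|P_{E_\pm}x|^2\ge tm\text{ for both signs}\}$, we have $|(\mathbf A-\lambda)x|^2\ge tm(\lambda-a)^2$ for all $\lambda$. Thus, on $G$,
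$$Z:=|(\mathbf A-a)x|^2\le(2+2/t)\min_\lambda|(\mathbf A-\lambda)x|^2 .$$
The variable $Z$ does not depend on the phase. It satisfies $\mathbb EZ\ge\|A\|_F^2$ and, by (5), $\mathbb EZ^2\le C(\mathbb EZ)^2$. For a small fixed $t$, (A2) therefore gives $\mathbb E[Z1_G]\ge\|A\|_F^2/2$. Since $\mathbb E|Ay|^2=\|A\|_F^2$, this proves (3). ∎

## Appendix B: Successive Projections

From now on we use coordinates in which $T=I$. In the complex case we multiply $y$ by an independent uniform phase. This changes neither $S$ nor any span, and it makes $\mathbb E\,yy^T=0$. Let $\mu$ be the law of $y$.

Set $H_m=\mathbb F^m$. For $k=m,\dots,2$, let $P_k$ be the projection onto $H_k$ and draw a new $y_k\sim\mu$. Write $P_ky_k=|P_ky_k|u_k$ with a unit vector $u_k\in H_k$, chosen arbitrarily if $P_ky_k=0$. Put $H_{k-1}=H_k\cap u_k^\perp$.

Let $\mathcal F_k$ be generated by $y_m,\dots,y_{k+1}$, and let $\mathbb E_k$ denote conditional expectation given $\mathcal F_k$. Define
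$$R_k(y)=|P_ky|^2/k,\qquad h_k=R_k-1,\qquad\varepsilon_k=\|h_k\|_{L^2(\mu)},\qquad\tilde\varepsilon_k=(\varepsilon_k^2+1/k)^{1/2}.$$
Then $\int h_k\,d\mu=0$, and $\varepsilon_k\le C$ by (5).

Let $\phi(y)=y\otimes\bar y$, and let $\mathcal M_k$ be $1/k$ times the covariance operator of $\phi(P_ky)$ under $\mu$. In the complex case, $\mathcal M_k$ has a second diagonal block, defined in the same way from $\phi(y)=y\otimes y$.

Put $\varrho_k=\|\mathcal M_k\|$. For $A$ supported on $H_k$, the left sides of (3) are at most $k\varrho_k\|A\|_F^2$. Also $\varrho_m\le1-\delta$, and
$$\operatorname{tr}\mathcal M_k^2\le\beta k^{-2}\iint|y^HP_ky'|^4\,d\mu\,d\mu\le C .$$
We can therefore fix an integer $r\ge3$ such that $\sigma_k=\operatorname{tr}\mathcal M_k^r$ satisfies $\sigma_m\le\sigma_*/2$, where $\sigma_*=(1-\delta/2)^r$.

**Lemma 1.** We have $|\tilde\varepsilon_{k-1}-\tilde\varepsilon_k|+|\sigma_{k-1}-\sigma_k|\le C/k$, and
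$$\mathbb E_k\tilde\varepsilon_{k-1}\le\Big(1+\frac{\varrho_k+C\varepsilon_k}{k-1}\Big)\tilde\varepsilon_k+Ck^{-3/2},\tag{6}$$
$$\mathbb E_k\sigma_{k-1}\le\Big(1-\frac{r(1-\varrho_k)}k\Big)\sigma_k+\frac{C\varepsilon_k}k+Ck^{-3/2}.\tag{7}$$

*Proof:* We omit the index $k$ where possible, and write $R'=R(y_k)$ and $h'=R'-1$. We have
$$h_{k-1}=h+\frac{J_k}{k-1},\qquad J_k(y)=R(y)-|u^Hy|^2,\qquad\|J_k\|_{L^{q/2}(\mu)}\le C .\tag{8}$$
Since $\mathbb E_k[R'uu^H]=P/k$,
$$\mathbb E_kJ_k(y)=\mathbb E_k\big[|u^Hy|^2h'\big].\tag{9}$$

Let $A=\int h(y)\,Pyy^HP\,d\mu$. Then $\|A\|\le C\varepsilon$. Moreover, $\|A\|_F^2=\operatorname{Cov}_\mu(h,y^HAy)\le\varepsilon\sqrt{k\varrho}\,\|A\|_F$. Using $u^HAu=y_k^HAy_k/k-h'\,u^HAu$, we obtain
$$\int h\,\mathbb E_kJ_k\,d\mu=\mathbb E_k[h'\,u^HAu]\le\frac{\|A\|_F^2}k+\|A\|\varepsilon^2\le(\varrho+C\varepsilon)\varepsilon^2 .$$
Hence $\mathbb E_k\tilde\varepsilon_{k-1}^2\le\tilde\varepsilon^2+2(\varrho+C\varepsilon)\varepsilon^2/(k-1)+C/k^2$. Concavity of the square root and $\tilde\varepsilon\ge k^{-1/2}$ give (6). The increment bound for $\tilde\varepsilon$ follows from (8).

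For (7), we treat each block separately. Let $U=uu^H$ and
$$\mathcal U=U\otimes I+I\otimes U-U\otimes U,$$
with the second factor conjugated in the block $y\otimes\bar y$. This is an orthogonal projection of rank at most $2k$, and $\mathcal M_{k-1}=\frac k{k-1}(I-\mathcal U)\mathcal M(I-\mathcal U)$.

The range of $\mathcal U$ consists of the tensors $u\otimes v+v'\otimes u$ with $v'\perp u$. The fourth-moment bound therefore shows that $\mathcal B=\mathcal M^{1/2}\mathcal U\mathcal M^{1/2}$ has norm at most $C/k$.

Expand $\operatorname{tr}(\mathcal M-\mathcal B)^r$ and apply Hölder's inequality for Schatten norms. A word with two factors $\mathcal B$ contributes at most $C\|\mathcal B\|_4^2\|\mathcal M\|_2\le Ck^{-3/2}$. A word with more such factors contributes at most $C\|\mathcal B\|_3^3\le Ck^{-2}$. Thus
$$\sigma_{k-1}=\Big(\frac k{k-1}\Big)^r\big(\sigma-rf_1+rf_2\big)+O(k^{-3/2}),$$
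where $f_1=\operatorname{tr}\mathcal M^r(U\otimes I+I\otimes U)$ and $f_2=\operatorname{tr}\mathcal M^r(U\otimes U)$. Both lie in $[0,2\|\mathcal B\|\operatorname{tr}\mathcal M^{r-1}]\subset[0,C/k]$. This proves the increment bound for $\sigma$.

Next, with $\bar\phi=\int\phi(Py)\,d\mu$,
$$\mathbb E_k[R'f_1]=\frac{2\sigma}k,\qquad \mathbb E_k[R'^2f_2]=\frac{\operatorname{tr}\mathcal M^{r+1}}k+\frac{\langle\bar\phi,\mathcal M^r\bar\phi\rangle}{k^2}\le\frac{\varrho\sigma+C\varepsilon^2}k .$$
The inequality holds because $\bar\phi$ is either zero or the identity of $H_k$, and in the latter case $\langle\bar\phi,\mathcal M\bar\phi\rangle=k\varepsilon^2$. Removing the factors $R'$ and $R'^2$ changes these expectations by at most $C\varepsilon/k$. This gives (7). ∎

Fix $\theta\in(0,1/6)$ so small that $\chi=q/4-\theta q/2$ exceeds $1$. When (A3) is assumed, we also require $\chi>\nu/(\nu-1)$. This is possible because $\nu>q/(q-4)$.

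**Lemma 2.** There are events $\mathcal G_k\in\mathcal F_k$ with $\mathcal G_{k-1}\subset\mathcal G_k$ and $\Pr(\mathcal G_k^c)\le Ce^{-k^\theta}$, on which
$$\varepsilon_j\le Cj^{-1/2+\theta},\qquad\varrho_j\le C\big((j/m)^c+j^{-c}\big)\qquad(k\le j\le m).$$

*Proof:* Let $a_i=\sigma_{i-1}-\mathbb E_i\sigma_{i-1}$ and $a_i'=\tilde\varepsilon_{i-1}-\mathbb E_i\tilde\varepsilon_{i-1}$. These are martingale differences bounded by $C/i$. Let $k_0$ be a large constant, and set $\mathcal G_k=\emptyset$ for $k<k_0$. For $k\ge k_0$, let $\mathcal G_k$ be the event that
$$\Big|\sum_{j<i\le l}a_i\Big|+\Big|\sum_{j<i\le l}a_i'\Big|\le j^{-1/2+\theta}\quad\text{whenever }k\le j<l\le\min(2j,m).$$
Azuma's inequality gives the probability bound.

On $\mathcal G_k$, we show by downward induction that $\sigma_j\le\sigma_*$ and $\tilde\varepsilon_j\le j^{-1/3}$. This is true for $j=m$. Suppose it holds for all $i>j$. Then $\varrho_i\le1-\delta/2$, and (7) gives
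$$\sigma_{i-1}\le\Big(1-\frac\delta{2i}\Big)\sigma_i+Ci^{-4/3}+a_i .$$
Iterate this inequality. The resulting weights are monotone and at most one, so summation by parts on dyadic blocks bounds the contribution of the $a_i$ by $Cj^{-1/2+\theta}$. We get
$$\sigma_j\le\sigma_m\Big(\frac{j+1}{m+1}\Big)^{\delta/2}+Cj^{-1/3}.\tag{10}$$
This is at most $\sigma_*$ if $k_0$ is large.

The bound (10) also holds at every $i>j$, and $\varrho_i\le\sigma_i^{1/r}$. Hence, for large constants $A_0$ and $k_0$, the coefficient $\varrho_i+C\varepsilon_i$ in (6) is at most $1$ for all $i>j$, and at most $1/4$ for $j<i\le m/A_0$. Iterate (6) with these deterministic coefficients. The weights are monotone and bounded by $C(i/j)^{1/4}$. Therefore
$$\tilde\varepsilon_j\le C\Big(\frac mj\Big)^{1/4}m^{-1/2}+C\sum_{i>j}\Big(\frac ij\Big)^{1/4}i^{-3/2}+C\sum_{l\ge0}2^{l/4}(2^lj)^{-1/2+\theta}\le Cj^{-1/2+\theta}.$$
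This is at most $j^{-1/3}$ if $k_0$ is large, which closes the induction. The bound on $\varrho_j$ follows from (10). ∎

Since $\varepsilon_k$ and $\varrho_k$ are always bounded, the estimates of Lemma 2 also hold in $L^a(\Pr)$ for each fixed $a$.

**Lemma 3.** For a deterministic unit vector $v$, let $\mathcal N_k(v)=\frac mk|P_kv|^2$.

1. For an independent $y\sim\mu$, $\ \Pr\{|P_ky|^2<k/2\}\le Ck^{-\chi}$.
2. $k\,\mathbb E_k[u_ku_k^H]\succeq(1-C\varepsilon_k)P_k$.
3. For each fixed $a\ge1$, $\ \mathbb E[\mathcal N_k(v)^a1_{\mathcal G_k}]\le C_a$.
4. $\mathcal N_k(v)\to1$ in probability as $k\to\infty$, uniformly in $m\ge k$ and $v$.

*Proof:* By (8) and $h_m=0$, we have $h_k=\sum_{j>k}J_j/(j-1)$. We estimate this sum in $L^{q/2}(\Pr\otimes\mu)$. By Burkholder's inequality, its martingale part has norm at most $Ck^{-1/2}$. By (9), $\|\mathbb E_jJ_j\|_{L^{q/2}(\mu)}\le C\varepsilon_j$, so the remainder has norm at most $Ck^{-1/2+\theta}$. Markov's inequality gives 1).

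For an $\mathcal F_k$-measurable unit vector $\hat v\in H_k$, put
$$\xi_k=k|u_k^H\hat v|^2,\qquad\xi_k'=\xi_k1\{R_k(y_k)\ge1/2\}.$$
Then $\xi_k'\le2|\hat v^Hy_k|^2$ and $\big|\xi_k'-|\hat v^Hy_k|^2\big|\le2|\hat v^Hy_k|^2|h_k(y_k)|$. Hence
$$|\mathbb E_k\xi_k'-1|\le C\varepsilon_k,\qquad\mathbb E_k\xi_k'^2\le C .\tag{11}$$
This proves 2).

Now take $\hat v$ along $P_kv$. Then $\mathcal N_{k-1}=\mathcal N_k\big(1+\frac{1-\xi_k}{k-1}\big)$. Replacing $\xi_k$ by $\xi_k'$ can only increase this factor. The bound $(1+x)^a\le1+ax+C_ax^2$ on $[-1,1]$ and (11) give
$$\mathbb E_k\mathcal N_{k-1}^a\le(1+C_ak^{-4/3})\mathcal N_k^a\quad\text{on }\mathcal G_k .$$
Iteration proves 3).

By 1), $\xi_j=\xi_j'$ for all $j>k$, except with probability $Ck^{1-\chi}$. By (11), the numbers $(1-\xi_j')/(j-1)$, $j>k$, have a sum and a sum of squares that tend to zero in $L^1$ as $k\to\infty$. This proves 4). ∎

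## Appendix C: Proof of Theorem 1

We use two standard identities. Let $Y_s=\sqrt s\,x+g$, where $x$ is a real vector with finite fourth moment and $g$ is an independent real standard Gaussian vector. With $C_s=\operatorname{Cov}(x\mid Y_s)$, we have [21], [22]
$$\frac d{ds}I(x;Y_s)=\frac12\,\mathbb E\operatorname{tr}C_s,\qquad\frac d{ds}\,\mathbb E\operatorname{tr}C_s=-\mathbb E\operatorname{tr}C_s^2 .\tag{12}$$

### A. A Lemma in Dimension $\beta$

Let $\xi$ have law $\pi$ on $\mathbb R^\beta$. Put $\zeta_t=\sqrt t\,\xi+g$ and $V_t=\operatorname{Cov}(\xi\mid\zeta_t)$, and let $\mathsf m(t)=\mathbb E\operatorname{tr}V_t$. Define
$$\eta(\pi,s)=\int_0^s\Big[\mathsf m(t)-\mathsf m(s)-\frac\beta{1+t}+\frac\beta{1+s}\Big]dt,\qquad\vartheta(\pi,s)=\mathbb E\min\Big\{1,\Big(\|V_s\|-\frac1{1+s}\Big)_+\Big\}.$$

**Lemma 4.** Let $0<s\le1$.

1. $\eta(\pi,s)\le\mathbb E|\xi|^2$, and $\eta(\pi,s)\le2s^{3/2}\,\mathbb E(|\xi|^2+|\xi|^4)$.
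2. Given $\epsilon,s_0,B>0$, there is $\epsilon'>0$ such that $s\ge s_0$, $\mathbb E|\xi|^4\le B$, and $\vartheta(\pi,s)\le\epsilon'$ imply $\eta(\pi,s)\le\epsilon$.

*Proof:* We have
$$\eta\le s(\mathsf m(0)-\mathsf m(s))=s\,\mathbb E\big|\mathbb E[\xi\mid\zeta_s]-\mathbb E\xi\big|^2,$$
which gives the first bound. Split $\xi$ according to whether $|\xi|\le b$. By Pinsker's inequality and $I(\xi;\zeta_s)\le s\,\mathbb E|\xi|^2/2$, the bounded part contributes at most $b^2s\,\mathbb E|\xi|^2$ to the last expectation. The other part contributes at most $b^{-2}\mathbb E|\xi|^4$. Adding the two costs a factor of two, and $b^2=s^{-1/2}$ gives the second bound.

If 2) fails, choose counterexamples with $\vartheta\to0$, $\pi_j\to\pi$ weakly, and $s_j\to s$. The output densities and the posterior moments converge pointwise. By Scheffé's lemma and the fourth-moment bound, $\vartheta$ and $\eta$ converge as well. Thus $\eta(\pi,s)\ge\epsilon$ and $\vartheta(\pi,s)=0$. By continuity, $V_s\preceq I/(1+s)$ everywhere.

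The density $f$ of $\zeta_s$ then satisfies $-\nabla^2\log f=I-sV_s\succeq I/(1+s)$. For $t<s$, realize $\zeta_t$ as $\sqrt{t/s}\,\zeta_s+\sqrt{1-t/s}\,g'$. Given $\zeta_t$, the law of $\zeta_s$ is strongly log-concave with parameter
$$\frac1{1+s}+\frac t{s-t}=\frac{s(1+t)}{(1+s)(s-t)} .$$
A law that is strongly log-concave with parameter $a$ satisfies $\operatorname{Var}\psi\le a^{-1}\mathbb E|\nabla\psi|^2$ [23]. The map $\zeta_s\mapsto\mathbb E[\xi\mid\zeta_s]$ has Jacobian $\sqrt s\,V_s$. Therefore
$$\mathsf m(t)-\mathsf m(s)\le\frac{\beta s}{(1+s)^2}\cdot\frac{(1+s)(s-t)}{s(1+t)}=\frac\beta{1+t}-\frac\beta{1+s}.$$
So $\eta(\pi,s)\le0$, a contradiction. ∎

### B. The Projected Noise Becomes Gaussian

Condition on $\mathcal F_k$, and regard $H_k$ as $\mathbb R^d$ with $d=\beta k$. Let $x=\sqrt\beta\,P_ky$ for an independent $y\sim\mu$. Its second-moment matrix is the identity. For $0<s\le1$, define
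$$D_k(s)=\frac d2\log(1+s)-I(x;Y_s),\qquad\Psi_k(s)=\frac{I}{1+s}-\mathbb E_kC_s,\qquad\Delta_k(s)=\frac{\operatorname{tr}\Psi_k(s)}d .$$
Here $D_k(s)$ is the relative entropy of $Y_s$ with respect to $N(0,(1+s)I)$. Comparison with the linear estimator shows that $\Psi_k\succeq0$. By (12), $D_k'=\frac d2\Delta_k$. We shall prove that
$$D_k(1/2)\to0\quad\text{in probability, for each fixed }k.\tag{13}$$

*Step 1: one projection.* Let $U$ be the projection onto $\mathbb Fu_k$. Let $\pi$ be the conditional law of $Ux$ given $P_{k-1}Y_s$. The chain rule for mutual information and (12) give, for fixed $u_k$,
$$D_k(s)-D_{k-1}(s)=\frac s2\operatorname{tr}(U\Psi_k(s))-\frac12\,\mathbb E_\pi\,\eta(\pi,s),$$
where $\mathbb E_\pi$ averages over the random law $\pi$. By Lemma 3.2,
$$\mathbb E_k\operatorname{tr}(U\Psi_k)\ge(1-C\varepsilon_k)\beta\Delta_k .$$

Take $s=\gamma/(k-1)\le1$ and $s'=\gamma/k$, so that $k(s-s')=s$. The estimation error decreases with the SNR, so $\Delta_k(t)\le\Delta_k(s)+s/k$ for $t\in[s',s]$. Hence
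$$D_k(s)-D_k(s')\le\frac{\beta s}2\big(\Delta_k(s)+s/k\big).$$
The terms containing $\Delta_k(s)$ cancel. Writing $\eta_k(s)$ for the full expectation of $\eta(\pi,s)$, we obtain
$$\mathbb ED_{k-1}\Big(\frac\gamma{k-1}\Big)\le\mathbb ED_k\Big(\frac\gamma k\Big)+C\gamma k^{-4/3}+\frac12\,\eta_k\Big(\frac\gamma{k-1}\Big).\tag{14}$$

*Step 2: the error term.* For every $u_k$ we have $\mathbb E|Ux|^4\le C$. Lemma 4.1 therefore gives $\eta_k(s)\le Cs^{3/2}$.

For a sharper estimate, note that $V_s$ is the compression of $C_s$ to $\mathbb Fu_k$, and that $y_k$ is independent of $C_s$ given $\mathcal F_k$. A real quadratic form is the sum of a Hermitian form and the real part of a symmetric one. The definition of $\varrho_k$ thus gives, on averaging over $y_k$,
$$\mathbb E_{y_k}\Big\|R_k(y_k)V_s-\frac{\operatorname{tr}C_s}d\,I\Big\|\le C\Big(\frac{\varrho_k\operatorname{tr}C_s^2}d\Big)^{1/2}.$$
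For $\beta=2$, we have applied the variance bound to the three vectors $e^{i\varphi}y_k$, $\varphi\in\{0,\pi/4,\pi/2\}$, which determine the $2\times2$ matrix $V_s$.

The linear estimator has error $(x-\sqrt s\,g)/(1+s)$. Consequently,
$$\frac{\operatorname{tr}C_s}d\le\mathbb E_k\Big[\frac{|x-\sqrt s\,g|^2}{d(1+s)^2}\,\Big|\,Y_s\Big],$$
and the right side is within $C(\varepsilon_k+k^{-1/2})$ of $1/(1+s)$ in conditional $L^1$. Also $\mathbb E_k|R_k(y_k)-1|\le\varepsilon_k$. Finally, (12) gives $\int_0^1\mathbb E_k\operatorname{tr}C_s^2\,ds\le d$. Together these bounds yield
$$\int_0^1\mathbb E\,\vartheta(\pi,s)\,ds\le C(\mathbb E\varrho_k)^{1/2}+Ck^{-1/3}.$$

By Lemma 4 and Cauchy–Schwarz, for $s\ge s_0$,
$$\eta_k(s)\le\epsilon+C\big(\mathbb E\,\vartheta(\pi,s)/\epsilon'+1/B\big)^{1/2}.$$
Since $\epsilon$ and $B$ are arbitrary, Lemma 2 now shows that, for each $s_0>0$,
$$\lim_{k\to\infty}\ \limsup_{m\to\infty}\int_{s_0}^1\eta_k(s)_+\,ds=0 .\tag{15}$$

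*Step 3: the starting value.* We claim that $D_m(\gamma/m)\to0$ uniformly for bounded $\gamma$. At $k=m$ we have $|x|^2=d$. For $s\le\gamma/m$ we also have $I(x;Y_s)\le\gamma$.

Let $v$ be a unit vector along $\hat x=\mathbb E[x\mid Y_s]$. If $x$ and $Y_s$ were independent, the event $\{\langle x,v\rangle>\epsilon\sqrt d\}$ would have probability at most $1/(\epsilon^2d)$. By data processing, its true probability is at most $(\gamma+\log2)/\log(\epsilon^2d)$. Hence
$$\mathbb E|\hat x|^2\le\sqrt d\,\mathbb E\langle x,v\rangle=o(d).$$
Since $\Delta_m(s)\le\mathbb E|\hat x|^2/d$, integration over $s\le\gamma/m$ proves the claim.

*Step 4: summation.* Fix $L$ and $A>1$. Sum (14) over $L<k\le m$ and average over $\gamma\in[L/2,L]$.

- The terms $C\gamma k^{-4/3}$ contribute $O(L^{2/3})$.
- The terms $\eta_k$ with $k>AL$ contribute at most $C\sum_{k>AL}(L/k)^{3/2}\le CLA^{-1/2}$.
- The terms $\eta_k$ with $L<k\le AL$ contribute $o(L)$ as $m\to\infty$ and then $L\to\infty$, by (15) with $s_0=1/(2A)$.

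Since $D_L$ is increasing in $s$ and $A$ is arbitrary,
$$\lim_{L\to\infty}\ \limsup_{m\to\infty}\ \mathbb ED_L(1/2)/L=0 .\tag{16}$$

Observing less increases the error covariance, so $\operatorname{tr}\Psi_{k-1}\le\operatorname{tr}\Psi_k-\operatorname{tr}(U\Psi_k)$. By Lemma 3.2,
$$\mathbb E_k\Delta_{k-1}\le(1+Ck^{-4/3})\Delta_k\quad\text{on }\mathcal G_k .$$
Integrating in $s$ and iterating, we find for $k\le L$ that
$$\mathbb E[D_k(1/2)1_{\mathcal G_k}]/k\le C\,\mathbb ED_L(1/2)/L .$$
By (16), the left side tends to zero for each fixed $k$. By data processing, $D_j\le D_k$ for $j\le k$. Since $\Pr(\mathcal G_k)$ is close to one for large $k$, (13) follows.

### C. Conclusion of the Proof

Fix $L>\max(k,J)$, and let $\Theta_L$ be an $\mathcal F_L$-measurable orthonormal basis of $H_L$. By (13) and Pinsker's inequality, the conditional law of $\Theta_L^Hy$, after Gaussian smoothing, converges to a Gaussian law. Dividing characteristic functions removes the smoothing. So the conditional law of $\Theta_L^Hy$ converges weakly, in probability, to the standard Gaussian law on $\mathbb F^L$.

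It follows that $\Theta_L^Hy_L,\dots,\Theta_L^Hy_{k+1}$ are asymptotically independent standard Gaussian vectors, independent of $\mathcal F_L$. In particular they are linearly independent with probability tending to one. By Lemma 3.1, the earlier steps are degenerate with probability at most $CL^{1-\chi}$. As $L$ is arbitrary, this proves the first assertion.

It also follows that $\Theta_L^H\Theta$ converges in distribution to a Haar $L\times k$ frame $O$, independent of $\mathcal F_L$. Let $B=\sqrt{m/L}\,\Theta_L^HV$. By Lemma 3.4 and polarization, $B^HB\to I_J$ in probability as $m\to\infty$ and then $L\to\infty$. Finally,
$$\sqrt m\,\Theta^HV=\sqrt L\,(\Theta_L^H\Theta)^HB,$$
and a fixed-size corner of a Haar unitary or orthogonal $L\times L$ matrix, multiplied by $\sqrt L$, converges to a standard Gaussian matrix. ∎

## Appendix D: Proof of Theorem 2

Normalize so that $T=I$ and $\|X\|_F=1$. Relabel the whitened directions of the training snapshots as $Y=(y_1\ \cdots\ y_n)$. By Theorem 1 with $k=1$, and one further snapshot, $Y$ has rank $m$ with probability tending to one.

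Put $x_i=1/(\kappa\tau_i)$ and $\Lambda=\operatorname{diag}(x_i)$. Then $\mathbb Ex_i=1$. By (A3) and Proposition 1, $\mathbb Ex_i^\nu\le C$. We have
$$F=F^x:=X^H(Y\Lambda^{-1}Y^H)^{-1}X .$$

Let $W=Y^H(YY^H)^{-1}X$, and let $N\in\mathbb F^{n\times\alpha}$ be a uniformly chosen orthonormal basis of $\ker Y$. Set both to zero if $Y$ is rank deficient. Put $\varpi^2=1+\|W\|_F^2$, and let $B=(W/\varpi,\ N)$, with rows $b_i$. Then $\|B\|_F^2\le1+\alpha$.

Minimizing $\tilde W^H\Lambda\tilde W$ over the solutions of $Y\tilde W=X$ shows that $F^x/\varpi^2$ is the Schur complement $Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$ of
$$Q^x=B^H\Lambda B=\sum_ix_ib_i^Hb_i .$$
When $\alpha=0$, the second block is absent.

*Step 1: no row dominates.* We show that
$$\Pr\{n|b_1|^2>Ck\}\le Ck^{-\chi}\qquad(k\ge1).\tag{17}$$
This is trivial for $k>m/2$. Otherwise put $\ell=k+\alpha$, and generate $H_k$ from $y_{\ell+1},\dots,y_n$. Let $u$ be a unit vector along $P_ky_1$. When $Y$ has full rank, multiplying $YB=(X/\varpi,\ 0)$ by $u^H$ gives
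$$|P_ky_1|\,|b_1|\le\|P_kX\|_F+\Big(\sum_{j=2}^\ell|u^Hy_j|^2\Big)^{1/2}\Big(\sum_{j=2}^\ell|b_j|^2\Big)^{1/2}.$$
Outside an event of probability $Ck^{-\chi}$, the following three bounds hold.

- $|P_ky_1|^2\ge k/2$, by Lemma 3.1.
- $\|P_kX\|_F^2\le k^2/m$. Indeed, $\frac mk\|P_kX\|_F^2$ is a convex combination of variables $\mathcal N_k(v)$, so Lemmas 2 and 3.3 apply.
- $\sum_{j=2}^\ell|u^Hy_j|^2\le2\ell$. Given $u$, the terms are i.i.d. with mean one and bounded moments of order $q/2$, so Burkholder's inequality applies.

Now condition on $b_1$ and on the unordered collection of the other rows. By exchangeability and Markov's inequality, $\sum_{j=2}^\ell|b_j|^2\le2(1+\alpha)\ell/n$ with conditional probability at least $1/2$. The four bounds together imply $n|b_1|^2\le Ck$. Thus half of the probability in (17) is at most $Ck^{-\chi}$, as required.

Since $\chi>\nu/(\nu-1)$, Hölder's inequality shows that $n|b_1|^2$ and $x_1n|b_1|^2$ are uniformly integrable.

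*Step 2: the limit of a fixed sample.* Fix $\ell>\alpha$ and put $k=\ell-\alpha$. Let $\Theta$ be the basis of Theorem 1 built from $y_{\ell+1},\dots,y_n$. Define
$$\Gamma=\Theta^H(y_1\ \cdots\ y_\ell),\qquad\Xi_m=m\,\Theta^HXX^H\Theta .$$
We claim that $(\Gamma,\Xi_m)$ is asymptotically independent of $(x_1,\dots,x_\ell)$ and converges to $(\Gamma_\infty,\Xi_\infty)$. Here $\Gamma_\infty$ is a $k\times\ell$ standard Gaussian matrix, and
$$\Xi_\infty=\Big(1-\sum_je_j\Big)I_k+\sum_je_jg_jg_j^H,$$
where the $g_j$ are standard Gaussian vectors, independent of each other and of $\Gamma_\infty$.

Write $XX^H=\sum_je_j^{(m)}v_jv_j^H$ and $G_j=m\,\Theta^Hv_jv_j^H\Theta$. For fixed $j_0$, the vectors $y_1/\sqrt m,\dots,y_\ell/\sqrt m,v_1,\dots,v_{j_0}$ are asymptotically orthonormal in probability. Theorem 1, applied conditionally on $z_1,\dots,z_\ell$, gives the claimed joint limit for $\Gamma$ and $G_1,\dots,G_{j_0}$.

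It remains to show that $\sum_{j>j_0}e_j^{(m)}(G_j-I)$ is small for large $j_0$. For $L\ge k$, Lemma 3.3 gives $\mathbb E[\|G_j\|^21_{\mathcal G_L}]\le CL^2$. We may therefore replace $G_j$ by its continuous truncation at a large norm $b$. Theorem 1 holds along every sequence of frames. Hence the truncated variables have means that converge uniformly to their Gaussian values, and pairwise covariances that tend uniformly to zero. Since $e_j^{(m)}\le1/j_0$ for $j>j_0$, their weighted sum has variance at most $Cb^2/j_0+o(1)$. Letting $j_0$, then $b$, then $L$ tend to infinity proves the claim.

*Step 3: sampling.* Write $A\approx A'$ if the Frobenius norm of $A-A'$, and the traces of its diagonal blocks, tend to zero in probability as $m\to\infty$ and then $\ell\to\infty$. Let
$$\hat Q^x=\frac n\ell\sum_{i\le\ell}x_ib_i^Hb_i .$$
Let $x'=(x_i')$ be a copy of $(x_i)$ that is independent of everything else, and let $1$ denote the constant weights. Then
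$$\hat Q^x\approx Q^x,\qquad\hat Q^1\approx Q^1,\qquad\hat Q^{x'}\approx\hat Q^1 .\tag{18}$$
For the first two relations, condition on the unordered collection of pairs $(x_i,b_i)$. The first $\ell$ pairs form a uniform sample without replacement. By Step 1, truncating the summands at a large norm $b$ has a small effect in $L^1$. After truncation, the sample mean has variance $O(b^2/\ell)$. For the third relation, condition on $B$, truncate in the same way, and use the independence of the $x_i'$ and $\mathbb Ex_i'=1$.

Let $W_1$ and $N_1$ consist of the first $\ell$ rows of $W$ and $N$, and let $\Lambda_1=\operatorname{diag}(x_1,\dots,x_\ell)$. With probability tending to one, $\Gamma$ has rank $k$ and $y_{\ell+1},\dots,y_n$ are linearly independent. On this event, $\Gamma W_1=\Theta^HX$ and $\Gamma N_1=0$. Moreover, $N_1$ has rank $\alpha$, since no nonzero vector of $\ker Y$ can vanish in its first $\ell$ entries. Hence $N_1=O\,\Upsilon$, where $O$ is an orthonormal basis of $\ker\Gamma$ and $\Upsilon$ is invertible.

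By Step 2, $\ker\Gamma$ is asymptotically a uniform subspace of $\mathbb F^\ell$, independent of $\Lambda_1$. For such a subspace, $O^H\Lambda_1O$ has conditional mean $(\operatorname{tr}\Lambda_1/\ell)I$ and conditional variance $O(\operatorname{tr}\Lambda_1^2/\ell^2)$. Thus $O^H\Lambda_1O\approx I$. Also $\frac n\ell\Upsilon^H\Upsilon=\hat Q^1_{22}\approx I$. It follows that $\hat Q^x_{22}\approx I$.

All lower right blocks in (18) are therefore close to the identity, and all the traces are tight. On this set the Schur complement is Lipschitz, in the Frobenius norm and in its trace. So (18) passes to Schur complements.

The Schur complement of $\hat Q^x$ is $\hat F^x/\varpi^2$, where, with $\Gamma^+$ the pseudoinverse,
$$\hat F^x=\frac n\ell\,X^H\Theta\,(\Gamma^+)^H\big[\Lambda_1-\Lambda_1O(O^H\Lambda_1O)^{-1}O^H\Lambda_1\big]\Gamma^+\Theta^HX .\tag{19}$$
In particular,
$$\hat F^1=\frac n\ell\,X^H\Theta(\Gamma\Gamma^H)^{-1}\Theta^HX .$$

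*Step 4: conclusion.* We first show that $\varpi$ is tight. We have $\operatorname{tr}F^1=\varpi^2-1$. By Step 3, a large fixed $\ell$ gives $|\operatorname{tr}F^1-\operatorname{tr}\hat F^1|\le\varpi^2/2$ with probability close to one. On that event $\varpi^2\le2(1+\operatorname{tr}\hat F^1)$, and $\operatorname{tr}\hat F^1$ is tight by Step 2. We can therefore remove the normalization:
$$F^x\approx\hat F^x,\qquad\hat F^{x'}\approx\hat F^1 .$$

Call the trace and the $J$ largest eigenvalues the spectral data of a matrix. Pass to a subsequence along which the law of $x_1$ converges. By Step 2, the triples $(\Lambda_1,\Gamma,\Xi_m)$ formed with $x$ and with $x'$ have the same limit. By (19), the spectral data of $\hat F^x$ are a continuous function of this triple wherever $\Gamma$ has full rank and $O^H\Lambda_1O\succ0$. This holds with limiting probability close to one for large $\ell$. Hence the spectral data of $\hat F^x$ and $\hat F^{x'}$ have asymptotically the same law, as $m\to\infty$ and then $\ell\to\infty$.

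The spectral data of $\hat F^1$ converge in distribution to those of $\ell^{-1}(\Gamma_\infty\Gamma_\infty^H)^{-1}\Xi_\infty$. Call this law $\mathcal L_\ell$. It depends only on $\beta$, $\alpha$, $\ell$, and $(e_j)$.

We have shown that the Prokhorov distance between $\mathcal L_\ell$ and the law of the spectral data of $F$ tends to zero as $m\to\infty$ and then $\ell\to\infty$. So $(\mathcal L_\ell)$ is a Cauchy sequence, and the spectral data of $F$ converge to its limit. This limit does not depend on the subsequence. Gaussian noise satisfies (A1)–(A3), so it has the same limit. ∎
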